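\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Trace representations of the Hockey-Stick R\'enyi divergence\\
from the min-max principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beigi, Hirche and Tomamichel expressed the Hockey-Stick R\'enyi divergence of integer order
$\alpha\geq2$ as an integral of traces, and Liu, Hirche and Cheng extended their formula to all
$\alpha>1$. We prove this finite-dimensional result from the min-max principle and Tonelli's
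theorem alone. The formula holds one eigenvalue at a time, and its two sides are the two iterated
integrals over a single planar region. The underlying Birman--Schwinger principle was recently
applied to Frenkel's formula by Yoeli and Gour and by Girardi. For $0<\alpha<1$ the same argument
gives a representation that corrects an earlier one. It leads to a short proof of the strengthened
inequality of Audenaert et al., and hence of the achievability of the quantum Chernoff bound.
\end{abstract}

\section{Introduction}

The Hockey-Stick divergence $E_\gamma(\rho\|\sigma)=\tr(\rho-\gamma\sigma)_+$ measures how well two
quantum states can be told apart by a test with threshold $\gamma$. Building on Frenkel's formula
for the relative entropy~\cite{Frenkel}, Hirche and Tomamichel~\cite{HT} used it to define the
$f$-divergences
\begin{align}
D_f(\rho\|\sigma)=\int_1^\infty\Big(f''(\gamma)E_\gamma(\rho\|\sigma)
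+\gamma^{-3}f''(\gamma^{-1})E_\gamma(\sigma\|\rho)\Big)\dd\gamma .\label{eq:def}
\end{align}
The function $f(x)=\frac{x^\alpha-1}{\alpha-1}$ gives the Hellinger divergence $H_\alpha$. With
$Q_\alpha=1+(\alpha-1)H_\alpha$, the associated R\'enyi divergence is
$D_\alpha=\frac1{\alpha-1}\log Q_\alpha$.

To compare $D_\alpha$ with other R\'enyi divergences, one wants a formula in terms of traces of
powers. The central identity of Beigi, Hirche and Tomamichel~\cite[Theorem 3.2]{BHT} is the trace
representation
\begin{align}
H_\alpha(\rho\|\sigma)=\int_0^\infty\tr\big[\big(\rho(\sigma+s\Id)^{-1}\big)^\alpha\big]\dd s
-\frac1{\alpha-1}\label{eq:main}
\end{align}
for integers $\alpha\geq2$. Their proof starts from Frenkel's formula, takes derivatives of all
orders, expands a noncommutative product and resums the result with binomial identities. They
conjectured that Equation~\eqref{eq:main} holds for every $\alpha>1$, and Liu, Hirche and Cheng
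confirmed this~\cite[Theorem 4.4]{LHC}. The latter work first differentiates $E_\gamma$ to rewrite
$Q_\alpha$ in terms of spectral projections. It draws on the operator layer cake theorem and on an
operator change of variables from~\cite{CL}.

Here we prove Equation~\eqref{eq:main} directly from the definition, for all real $\alpha>1$ and
all states on a finite-dimensional space, allowing the value $+\infty$. The $j$-th largest
eigenvalues of $\rho(\sigma+s\Id)^{-1}$ and of $\rho/\gamma-\sigma$ bound the same region of the
$(\gamma,s)$-quadrant, and we integrate $\alpha\gamma^{\alpha-1}$ over this region in both orders.
No matrix function is differentiated, and neither Frenkel's formula nor the operator layer cake
theorem is used.

For $0<\alpha<1$, integrating over the difference of two such regions gives
\begin{align}
Q_\alpha(\rho\|\sigma)=(1-\alpha)\int_0^\infty\Big(s^{-\alpha}\tr\rho^\alpha
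-\tr\big[\big(\rho(\sigma+s\Id)^{-1}\big)^\alpha\big]\Big)\dd s .
\end{align}
This replaces the formula in~\cite[Proposition 3.6]{BHT}, whose integral, as printed, diverges for
mixed $\sigma$. Two more lines then give the main application of~\cite{BHT}: for $0<\alpha<1$,
\begin{align}
1-E_1(\rho\|\sigma)\leq Q_\alpha(\rho\|\sigma)\leq\tr\big[\rho^\alpha\sigma^{1-\alpha}\big].
\end{align}
The comparison of the outer terms is the inequality of Audenaert et al.~\cite{Aud}.

The equality of the two regions is the finite-dimensional Birman--Schwinger principle. Integrating
it over the spectral parameter is a classical step in the proof of Lieb--Thirring
inequalities~\cite{LT,FLW}. The closest earlier works are those of Yoeli and Gour~\cite{YG} and
Girardi~\cite{Gir}, who independently used this principle, in the form of eigenvalue counting, to
prove Frenkel's formula. Neither paper treats R\'enyi divergences. However,
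\cite[Proposition 3]{YG} expresses $E_\gamma$ as an integral of eigenvalue counts, from which
Equation~\eqref{eq:main} can also be obtained by one more integration. Girardi's subtraction of a
reference count is the analogue, for the relative entropy, of our difference of regions. For pure
$\rho$, the boundary of the region already appears in~\cite[Proposition 3.4]{BHT}. Our contribution
is the resulting two-step proof of the R\'enyi formulas, valid for each eigenvalue separately,
together with the corrected formula for $\alpha<1$ and its consequences.

Section~\ref{sec:prelim} rewrites the definition of $Q_\alpha$. Section~\ref{sec:main} contains the
trace representations and their applications. Section~\ref{sec:order}, which is independent of
Section~\ref{sec:main}, gives a short account of the ordering theorem of~\cite{BHT}.

\section{Definitions and preliminaries}\label{sec:prelim}

\subsection{Notation}

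All operators act on a Hilbert space of finite dimension $d$. The eigenvalues of a hermitian
operator $K$ are $\lambda_1(K)\geq\dots\geq\lambda_d(K)$, and $x_+=\max\{x,0\}$. Thus
\begin{align}
E_\gamma(\rho\|\sigma)=\sum_{j=1}^d\lambda_j(\rho-\gamma\sigma)_+
=\max_{0\leq T\leq\Id}\tr\big[T(\rho-\gamma\sigma)\big].\label{eq:E}
\end{align}
The notation $\rho\ll\sigma$ means inclusion of supports. For $\rho,\sigma\geq0$ and $s>0$ we put
\begin{align}
X_s=(\sigma+s\Id)^{-\frac12}\rho\,(\sigma+s\Id)^{-\frac12}\geq0 .
\end{align}
This operator is similar to $\rho(\sigma+s\Id)^{-1}$, so the trace in Equation~\eqref{eq:main} is
$\tr X_s^\alpha$.

\subsection{The divergences as single integrals}

Let $\rho,\sigma$ be states. Substitute $\gamma\mapsto1/\gamma$ in the second term of
Equation~\eqref{eq:def} and use $\tr(\gamma\sigma-\rho)_+=E_\gamma(\rho\|\sigma)-(1-\gamma)$. This
gives the known form~\cite{HT}
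\begin{align}
D_f(\rho\|\sigma)=\int_0^\infty f''(\gamma)\big(E_\gamma(\rho\|\sigma)-(1-\gamma)_+\big)\dd\gamma .
\label{eq:single}
\end{align}
For $H_\alpha$ we have $f''(\gamma)=\alpha\gamma^{\alpha-2}$. Now
$(1-\gamma)_+=1-\min\{1,\gamma\}$, and
\begin{align}
\int_0^\infty\gamma^{\alpha-2}(1-\gamma)_+\dd\gamma=\frac1{\alpha(\alpha-1)}\quad(\alpha>1),\qquad
\int_0^\infty\gamma^{\alpha-2}\min\{1,\gamma\}\dd\gamma=\frac1{\alpha(1-\alpha)}\quad(0<\alpha<1).
\label{eq:scalar}
\end{align}
Therefore
\begin{align}
Q_\alpha(\rho\|\sigma)&=\alpha(\alpha-1)\int_0^\infty\gamma^{\alpha-2}E_\gamma(\rho\|\sigma)\dd\gamma
&&(\alpha>1),\label{eq:Qbig}\\
Q_\alpha(\rho\|\sigma)&=\alpha(1-\alpha)\int_0^\infty\gamma^{\alpha-2}
\big(\tr\rho-E_\gamma(\rho\|\sigma)\big)\dd\gamma&&(0<\alpha<1).\label{eq:Qsmall}
\end{align}
For unnormalized $\rho,\sigma\geq0$ we take these two equations as the definition of $Q_\alpha$.

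\section{Trace representations and their applications}\label{sec:main}

\subsection{Trace representation for $\alpha>1$}

\begin{lemma}[Birman--Schwinger principle]\label{lem:BS}
For $\rho,\sigma\geq0$, $\gamma,s>0$ and $1\leq j\leq d$,
\begin{align}
\gamma<\lambda_j(X_s)\quad\Longleftrightarrow\quad\gamma s<\lambda_j(\rho-\gamma\sigma).
\label{eq:BS}
\end{align}
\end{lemma}
\begin{proof}
By the min-max principle, $\lambda_j(K)>c$ if and only if the quadratic form of $K-c\Id$ is
positive definite on some $j$-dimensional subspace. The forms of $X_s-\gamma\Id$ and of
$\rho-\gamma\sigma-\gamma s\Id$ differ by the invertible change of variables
$(\sigma+s\Id)^{1/2}$, so they have this property simultaneously.
\end{proof}

\begin{theorem}\label{thm:main}
For all $\rho,\sigma\geq0$ and all real $\alpha>1$, we have, as an identity in $[0,\infty]$,
\begin{align}
Q_\alpha(\rho\|\sigma)=(\alpha-1)\int_0^\infty\tr X_s^\alpha\dd s .
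\end{align}
In particular, Equation~\eqref{eq:main} holds for all states $\rho,\sigma$.
\end{theorem}
\begin{proof}
Let $\Omega_j$ be the open set of points $(\gamma,s)\in(0,\infty)^2$ that satisfy the equivalent
conditions~\eqref{eq:BS}. For fixed $s$ it is the interval $0<\gamma<\lambda_j(X_s)$. For fixed
$\gamma$ it is the interval $0<s<\lambda_j(\rho-\gamma\sigma)_+/\gamma$. By Tonelli's theorem,
\begin{align}
\int_0^\infty\lambda_j(X_s)^\alpha\dd s
=\iint_{\Omega_j}\alpha\gamma^{\alpha-1}\dd\gamma\dd s
=\alpha\int_0^\infty\gamma^{\alpha-2}\lambda_j(\rho-\gamma\sigma)_+\dd\gamma .
\end{align}
Sum over $j$ and compare with Equation~\eqref{eq:Qbig}.
\end{proof}

The common value is finite exactly when $\rho\ll\sigma$. In that case $E_\gamma(\rho\|\sigma)$
vanishes for large $\gamma$. Otherwise it is bounded below by $\langle v,\rho v\rangle>0$ for some
unit vector $v\in\ker\sigma$.

\subsection{Trace representation for $0<\alpha<1$}

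\begin{theorem}\label{thm:small}
For all $\rho,\sigma\geq0$ and $0<\alpha<1$,
\begin{align}
Q_\alpha(\rho\|\sigma)=(1-\alpha)\int_0^\infty
\big(s^{-\alpha}\tr\rho^\alpha-\tr X_s^\alpha\big)\dd s .\label{eq:small}
\end{align}
\end{theorem}
\begin{proof}
Since $\lambda_j(\rho-\gamma\sigma)\leq\lambda_j(\rho)$, the region $\Omega_j$ lies in
$\Omega_j^0=\{(\gamma,s)\in(0,\infty)^2:\gamma s<\lambda_j(\rho)\}$. Integrating
$\alpha\gamma^{\alpha-1}$ over $\Omega_j^0\setminus\Omega_j$ in both orders gives
\begin{align}
\int_0^\infty\big(s^{-\alpha}\lambda_j(\rho)^\alpha-\lambda_j(X_s)^\alpha\big)\dd s
=\alpha\int_0^\infty\gamma^{\alpha-2}\big(\lambda_j(\rho)-\lambda_j(\rho-\gamma\sigma)_+\big)\dd\gamma .
\end{align}
Sum over $j$ and compare with Equation~\eqref{eq:Qsmall}.
\end{proof}

Let us relate this to~\cite[Proposition 3.6]{BHT}. For states, Equation~\eqref{eq:def} shows that
$Q_\alpha(\rho\|\sigma)=Q_{1-\alpha}(\sigma\|\rho)$ and $Q_\alpha(\sigma\|\sigma)=1$. Apply
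Theorem~\ref{thm:small} at order $1-\alpha$ to the pairs $(\sigma,\rho)$ and $(\sigma,\sigma)$, and
subtract. The result is
\begin{align}
H_\alpha(\rho\|\sigma)=\frac\alpha{1-\alpha}\int_0^\infty
\Big(\tr\big[\big(\sigma^{\frac12}(\rho+r\Id)^{-1}\sigma^{\frac12}\big)^{1-\alpha}\big]
-\tr\big[\big(\sigma(\sigma+r\Id)^{-1}\big)^{1-\alpha}\big]\Big)\dd r .
\end{align}
In~\cite{BHT} the subtracted term is $(1+r)^{\alpha-1}$. The two terms agree for pure $\sigma$. For
mixed $\sigma$, the integrand printed there behaves like $(\tr\sigma^{1-\alpha}-1)r^{\alpha-1}$ as
$r\to\infty$ and is not integrable. As we show next, the inequality deduced from it in~\cite{BHT}
is nevertheless correct.

\subsection{Comparison with the Petz and sandwiched R\'enyi divergences}

As in~\cite{BHT}, we combine the trace representations with the Araki--Lieb--Thirring
inequality~\cite{LT,Araki}. It states that, for $A,C\geq0$,
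\begin{align}
\tr\big[(C^{\frac12}AC^{\frac12})^\alpha\big]\geq\tr[C^\alpha A^\alpha]\qquad(0<\alpha<1),
\label{eq:ALT}
\end{align}
and that the reverse inequality holds for $\alpha>1$.

The case $0<\alpha<1$, which is the one needed for the Chernoff bound, requires only that
$x\mapsto x^{\alpha-1}$ is operator decreasing~\cite[Chapter V]{Bhatia}. Indeed, by continuity let
$A,C>0$. Put $Y_t=C^{1/2}\min\{A,t\}\,C^{1/2}\leq tC$, and let $P_t$ be the spectral projection of
$A$ for $(t,\infty)$. For $t>0$ outside the spectrum of $A$,
\begin{align}
\frac{\mathrm d}{\mathrm dt}\tr Y_t^\alpha
=\alpha\tr\big[Y_t^{\alpha-1}C^{\frac12}P_tC^{\frac12}\big]
\geq\alpha t^{\alpha-1}\tr[C^\alpha P_t],
\end{align}
and integration over $t$ gives Equation~\eqref{eq:ALT}.

\begin{proposition}\label{prop:compare}
Let $\rho,\sigma\geq0$. Then
\begin{align}
Q_\alpha(\rho\|\sigma)&\leq\tr\big[\rho^\alpha\sigma^{1-\alpha}\big]
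&&\text{if }0<\alpha<1,\label{eq:Petz}\\
Q_\alpha(\rho\|\sigma)&\leq
\tr\big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\big]
&&\text{if }\alpha>1\text{ and }\rho\ll\sigma,\label{eq:sand}
\end{align}
where negative powers are taken on the support of $\sigma$.
\end{proposition}
\begin{proof}
For $0<\alpha<1$, Theorem~\ref{thm:small} and Equation~\eqref{eq:ALT} give
\begin{align}
Q_\alpha(\rho\|\sigma)\leq(1-\alpha)\int_0^\infty
\tr\big[\rho^\alpha\big(s^{-\alpha}\Id-(\sigma+s\Id)^{-\alpha}\big)\big]\dd s
=\tr\big[\rho^\alpha\sigma^{1-\alpha}\big],
\end{align}
because $(1-\alpha)\int_0^\infty(s^{-\alpha}-(x+s)^{-\alpha})\dd s=x^{1-\alpha}$ for $x\geq0$.

For $\alpha>1$, restrict to the support of $\sigma$. Then $X_s=C_s^{1/2}AC_s^{1/2}$ with
$A=\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}$ and
$C_s=\sigma^{\frac{\alpha-1}{\alpha}}(\sigma+s\Id)^{-1}$. Hence
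$\tr X_s^\alpha\leq\tr[C_s^\alpha A^\alpha]$. Since
$(\alpha-1)\int_0^\infty C_s^\alpha\dd s=\Id$, Theorem~\ref{thm:main} gives the claim.
\end{proof}

For states, this says that $D_\alpha$ is at least the Petz R\'enyi divergence when $0<\alpha<1$,
and at most the sandwiched R\'enyi divergence when $\alpha>1$. These statements are due
to~\cite[Propositions 3.9 and 3.10]{BHT} and, for non-integer $\alpha>1$,
to~\cite[Proposition 4.5]{LHC}.

\subsection{Application to the Chernoff bound}

We now recover~\cite[Lemma 3.11]{BHT}, without assuming normalization.

\begin{corollary}
For all $\rho,\sigma\geq0$ and $0<\alpha<1$,
\begin{align}
\tfrac12\tr\big[\rho+\sigma-|\rho-\sigma|\big]\leq Q_\alpha(\rho\|\sigma)
\leq\tr\big[\rho^\alpha\sigma^{1-\alpha}\big].
\end{align}
\end{corollary}
\begin{proof}
The left-hand side equals $\tr\rho-E_1(\rho\|\sigma)$. By Equation~\eqref{eq:E},
\begin{align}
\tr\rho-E_\gamma(\rho\|\sigma)
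=\min_{0\leq T\leq\Id}\big(\tr[\rho(\Id-T)]+\gamma\tr[\sigma T]\big)
\geq\min\{1,\gamma\}\big(\tr\rho-E_1(\rho\|\sigma)\big).
\end{align}
Inserting this in Equation~\eqref{eq:Qsmall} and using Equation~\eqref{eq:scalar} gives the first
inequality. The second is Equation~\eqref{eq:Petz}.
\end{proof}

For states $\rho,\sigma$ with priors $p$ and $1-p$, apply the corollary to $p\rho^{\otimes n}$ and
$(1-p)\sigma^{\otimes n}$. The left-hand side becomes the least error probability in discriminating
$n$ copies, which is therefore at most $(\tr[\rho^\alpha\sigma^{1-\alpha}])^n$ for every
$0<\alpha<1$. This is the achievability of the quantum Chernoff bound.

\section{Monotonicity in the function $f$}\label{sec:order}

The ordering theorem~\cite[Theorem 4.1]{BHT} was proved by dividing the $\gamma$-axis into
intervals on which the eigenvalues of $\rho-\gamma\sigma$ are analytic. Convexity of $E_\gamma$ is
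enough. The measure used below is the Riemann--Stieltjes distribution of~\cite[Section 6]{LHC}; see
also~\cite{HMT}. We claim no new idea here, and include the argument to show how little it needs.

For states $\rho,\sigma$, let $a=\sup\{c:c\sigma\leq\rho\}\in[0,1]$ and
$b=\inf\{c:\rho\leq c\sigma\}\in[1,\infty]$. In terms of the max-divergence,
$a=e^{-D_{\max}(\sigma\|\rho)}$ and $b=e^{D_{\max}(\rho\|\sigma)}$.

\begin{theorem}
Let $f,g$ be twice differentiable on $(0,\infty)$, with locally integrable second derivatives.
Suppose that each of them is convex or makes the integral~\eqref{eq:single} absolutely convergent.
If $f\geq g$ on $[a,b]\cap(0,\infty)$, then
\begin{align}
D_f(\rho\|\sigma)+f(1)\geq D_g(\rho\|\sigma)+g(1).
\end{align}
\end{theorem}
\begin{proof}
By Equation~\eqref{eq:E}, the function $\gamma\mapsto E_\gamma=E_\gamma(\rho\|\sigma)$ is convex,
nonincreasing and nonnegative on $\mathbb R$. It equals $1-\gamma$ for $\gamma\leq a$ and vanishes
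for $\gamma\geq b$. Its distributional second derivative is thus a probability measure $\mu$ on
$[a,b]\cap\mathbb R$, and
\begin{align}
E_\gamma=m+\int(x-\gamma)_+\dd\mu(x),\qquad m=\lim_{\gamma\to\infty}E_\gamma .
\end{align}
Here $m=0$ unless $b=\infty$. Setting $\gamma=0$ gives $\int x\dd\mu=1-m$. Hence
$E_\gamma-(1-\gamma)_+$ equals $\int(\gamma-x)_+\dd\mu(x)$ for $\gamma<1$, and
$m+\int(x-\gamma)_+\dd\mu(x)$ for $\gamma\geq1$. Insert this in Equation~\eqref{eq:single} and
exchange the integrals by the Fubini--Tonelli theorem. Taylor's formula then gives
\begin{align}
D_f(\rho\|\sigma)&=\int\big(f(x)-f(1)-f'(1)(x-1)\big)\dd\mu(x)+m\big(f'(\infty)-f'(1)\big)\\
&=\int f\dd\mu+mf'(\infty)-f(1).
\end{align}
Here $f(0)$ means $\lim_{x\downarrow0}f(x)$, and $f'(\infty)=\lim_{x\to\infty}f(x)/x$. By convexity
or absolute convergence, each limit exists in $(-\infty,\infty]$ whenever its weight, $\mu(\{0\})$
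or $m$ respectively, is positive. Terms of weight zero are omitted. The same formula holds for $g$,
and $\int f\dd\mu+mf'(\infty)$ is monotone in the values of $f$ on $[a,b]\cap(0,\infty)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Araki} H.~Araki. On an inequality of Lieb and Thirring.
\emph{Lett. Math. Phys.} 19, 167--170 (1990).
\bibitem{Aud} K.~M.~R. Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes,
A.~Ac\'in and F.~Verstraete. Discriminating states: the quantum Chernoff bound.
\emph{Phys. Rev. Lett.} 98, 160501 (2007).
\bibitem{BHT} S.~Beigi, C.~Hirche and M.~Tomamichel. Some properties and applications of the new
quantum $f$-divergences. arXiv:2501.03799 (2025).
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer (1997).
\bibitem{CL} H.-C. Cheng and P.-C. Liu. Error exponents for quantum packing problems via an
operator layer cake theorem. arXiv:2507.06232 (2025).
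\bibitem{FLW} R.~L. Frank, A.~Laptev and T.~Weidl. \emph{Schr\"odinger Operators: Eigenvalues and
Lieb--Thirring Inequalities}. Cambridge University Press (2022).
\bibitem{Frenkel} P.~E. Frenkel. Integral formula for quantum relative entropy implies data
processing inequality. \emph{Quantum} 7, 1102 (2023).
\bibitem{Gir} F.~Girardi. Frenkel's formula without complex analysis. arXiv:2612.11682 (2026).
\bibitem{HMT} F.~Hiai, M.~Mosonyi and M.~Tomamichel. Hockey stick $f$-divergences.
arXiv:2607.08760 (2026).
\bibitem{HT} C.~Hirche and M.~Tomamichel. Quantum R\'enyi and $f$-divergences from integral
representations. \emph{Commun. Math. Phys.} 405, 208 (2024).
\bibitem{LT} E.~H. Lieb and W.~Thirring. Inequalities for the moments of the eigenvalues of the
Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. In \emph{Studies in
Mathematical Physics}, 269--303. Princeton University Press (1976).
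\bibitem{LHC} P.-C. Liu, C.~Hirche and H.-C. Cheng. Layer cake representations for quantum
divergences. arXiv:2507.07065 (2025).
\bibitem{YG} G.~Yoeli and G.~Gour. A half-page proof of Frenkel's integral formula.
arXiv:2612.06196 (2026).
\end{thebibliography}

\end{document}
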